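\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=25mm,a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Deterministic fair division with non-additive criteria cannot converge
exponentially fast for three or more participants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study envy-free division of a non-atomic probability space into arbitrary
measurable parts, when the criteria of the participants are Lipschitz set
functions, not necessarily additive or monotone. For two participants bisection
converges exponentially fast. We prove that for every $r\ge3$ no deterministic
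algorithm guarantees envy at most $\varepsilon$ with a number of queries
polynomial in $\log(1/\varepsilon)$. For $r=3$ at least
$\exp(c\log^{1/4}(1/\varepsilon))$ queries are necessary. Neither the number of
cuts nor the shape of the parts is restricted. The bounds hold even if all
participants share one criterion and this criterion has a Hahn decomposition,
provided that the decomposition is not given to the algorithm.
\end{abstract}

\section{Introduction}

A heterogeneous resource is to be shared among $r$ participants so that nobody
prefers the part of another to his own. When the criteria are non-atomic
measures, such a division exists by the theorem of Dubins and Spanier \cite{DS}.
Aziz and Mackenzie \cite{AM} showed how to find it with a bounded number of
queries, and a polynomial bound was recently obtained by Aziz \cite{Az}.

Blank and Polyakov \cite{BP} considered charges (signed measures) on an abstract
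measurable space. Starting from the Hahn--Jordan decompositions, they built a
deterministic process that converges exponentially fast for any $r$. They also
asked which other functionals admit a solution. They observed that each
functional must allow a partition into $r$ parts of equal value, and left open
whether this condition is sufficient in the various settings of the problem.

Existence does not require much structure. For continuous criteria on a segment,
an envy-free division exists when $r$ is a prime power \cite{SH,AK1}, and for
every $r$ when the criteria coincide \cite{AK2}. Our subject is the constructive
side of the question: does exponential convergence survive in this generality?

The known obstructions come from restrictions on the parts. Stromquist \cite{St}
excluded finite algorithms for connected parts. For connected divisions with envy
$\varepsilon$, hardness was proved by Hollender and Rubinstein \cite{HR} for four
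non-monotone criteria. Lower bounds of the form $\varepsilon^{-c}$ were obtained
by Hollender, Maystre and Risse for three identical non-monotone criteria (see
\cite[Section~1.4]{MS}), and by Mackenzie and Suzuki \cite{MS} for seven
measures. Closest to our setting is the work of Gao, Roghani, Rubinstein and
Saberi \cite{GRRS}. They allow a limited number of disconnected pieces, but their
preferences may depend on the whole partition. The lower bound of Farhadi and
Hajiaghayi \cite{FH} for charges is of a different nature, since it uses
unbounded total variation.

None of these results applies to Lipschitz set functions and arbitrary measurable
parts. This freedom is substantial: seven measures are hard to satisfy with
intervals and easy to satisfy with unions of intervals. In the same way, almost
envy-free allocations of indivisible goods can be found with polylogarithmically
many queries for three monotone criteria \cite{OPS} and for any fixed number of
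additive ones \cite{LLTZ,DI}.

We show that for general Lipschitz criteria this freedom is not enough. A
deterministic algorithm with exponentially decreasing envy exists for this class
if and only if $r\le2$. To our knowledge, this is the first
superpolylogarithmic lower bound for Lipschitz criteria with no restriction on
the parts. Our functionals have partitions into $r$ equal parts, so the condition
of \cite{BP} is not sufficient for exponential convergence.

The difficulty is that the algorithm may mix the parts as finely as it likes, so
there is no low-dimensional family of partitions in which to hide a solution. We
construct the functional while the algorithm runs. A simple way of answering
loses a constant factor of precision at each query, which is consistent with
exponential convergence. To do better, from time to time we surround all sets
queried so far by small neighbourhoods that contain no solution and on whose
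boundaries the functional takes only two values. Outside these neighbourhoods the
construction starts again at a coarser scale. The schedule of restarts is that of
the logarithmic and binomial methods of Bentley and Saxe \cite{BS}. The two
values are assigned by a threshold rule familiar from promise constraint
satisfaction \cite{BG}.

Section~2 states the problem and the results, and Section~3 collects the tools.
Section~4 contains the combinatorial part of a restart. In Section~5 we build the
functional.

\section{Formulation of the problem. Main results}

Let $(M,\Sigma,\lambda)$ be a non-atomic probability space, and put
$d(A,B)=\lambda(A\triangle B)$.

\begin{definition}
A functional $\psi\colon\Sigma\to\mathbb R$ is \emph{Lipschitz} if
$\psi(\emptyset)=0$ and $|\psi(A)-\psi(B)|\le d(A,B)$ for all $A,B$. It \emph{has
a Hahn decomposition} if $M=M^+\sqcup M^-$, where adding a subset of $M^+$ to a
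set never decreases $\psi$, and adding a subset of $M^-$ never increases it.
\end{definition}

The \emph{envy} of a measurable partition $\{F_i\}_{i=1}^r$ of $M$ with respect
to criteria $\{\psi_i\}_{i=1}^r$ is $\max_{i,j}(\psi_i(F_j)-\psi_i(F_i))$.
Partitions with zero envy are the \emph{strong solutions} of \cite{BP}. After
rescaling, any finite family of non-atomic charges is Lipschitz for a suitable
$\lambda$.

\begin{definition}
An \emph{algorithm} knows $\lambda$, may construct any measurable sets and
perform any computation free of charge, and finally outputs a partition. It
learns about a criterion $\psi$ through two kinds of queries.
\begin{itemize}
\item \emph{Evaluation}: given $A\in\Sigma$, obtain $\psi(A)$.
\item \emph{Cut}: given an increasing family $\{A_t\}_{t\in[0,1]}$ with
$\lambda(A_t)$ continuous, and a number $v$ between $\psi(A_0)$ and $\psi(A_1)$,
obtain some $t$ with $\psi(A_t)=v$. Any such $t$ is a valid reply.
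\end{itemize}
\end{definition}

The cut query plays the role of the assumption in \cite{BP} that a subset of a
prescribed value can be presented. We first record what can be done.

\begin{lemma}\label{l:upper}
Let the criteria be Lipschitz.
\begin{itemize}
\item[(a)] For $r=2$, envy at most $2^{-k}$ is achieved with $O(k)$ evaluations.
\item[(b)] For any $r$ and identical criteria, a strong solution exists, and envy
at most $\varepsilon$ is achieved with $O(\varepsilon^{-2})$ evaluations.
\end{itemize}
\end{lemma}

\begin{proof}
Fix an increasing family with $\lambda(A_t)=t$. The function
$\psi_1(A_t)-\psi_1(M\setminus A_t)$ is $2$-Lipschitz and has opposite values at
$t=0$ and $t=1$. Locate its zero by bisection and let the second participant
choose. This gives (a).

By \cite[Theorem~1.1]{AK2}, for any continuous function of subsegments of $[0,1]$
that vanishes on degenerate ones, $[0,1]$ splits into $r$ possibly degenerate
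segments of equal value. Apply this to $[a,b]\mapsto\psi(A_b\setminus A_a)$, and
round the endpoints to a grid of step at most $\varepsilon/2$. The envy becomes
at most $\varepsilon$, so it suffices to evaluate all grid segments.
\end{proof}

\begin{theorem}\label{t:main}
For every $r\ge3$ there is a constant $C$ with the following property. Let a
deterministic algorithm for $r$ participants make at most $N\ge3$ queries. Then
there are a Lipschitz functional $\psi$ having a Hahn decomposition, and valid
replies for the criteria $\psi_1=\dots=\psi_r=\psi$, for which the envy of the
output is at least
$$
\exp(-C\ln^4N)\quad\text{if } r=3,\qquad\qquad
\exp\bigl(-\exp(C\sqrt{\ln N}\,)\bigr)\quad\text{if } r>3 .
$$
\end{theorem}

Thus, for small $\varepsilon$, a guarantee of envy at most $\varepsilon$ costs at
least $\exp(c\ln^{1/4}(1/\varepsilon))$ queries for $r=3$, and at least
$(\ln(1/\varepsilon))^{c\ln\ln(1/\varepsilon)}$ queries for $r>3$. In particular,
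no rate $\exp(-N^\beta)$ with $\beta>0$ can be guaranteed. The same holds for the
weak solutions of \cite{BP}: if each $\psi(F_i)$ is at least the average of these
values minus $\varepsilon$, then the envy is at most $r\varepsilon$.

Determinism cannot be dropped. Split $M$ into $n$ sets of equal measure and give
each to a random participant. For each $i$ the values $\psi_i(F_j)$ have the same
mean, so by the bounded differences inequality the envy is $O(n^{-1/2})$ with
probability $0.99$. This uses no queries, but of order $\varepsilon^{-2}$ pieces.

The theorem has a discrete counterpart. An allocation of indivisible items is
\emph{envy-free up to $q$ items} if the envy of any participant towards any other
disappears after at most $q$ items are removed from their two bundles.

\begin{corollary}\label{c:items}
Let $r\ge3$ participants share one valuation, not necessarily monotone, on
subsets of $n$ items, where $n$ is large. A deterministic algorithm that finds an
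allocation envy-free up to $\sqrt n$ items needs at least $(\ln n)^{c\ln\ln n}$
evaluations, and at least $\exp(c\ln^{1/4}n)$ if $r=3$, where $c=c(r)>0$. This
remains true if an envy-free allocation is promised to exist.
\end{corollary}

\section{Technical means}

From now on $r\ge3$ is fixed, and implied constants depend only on $r$. We use
McShane's theorem \cite{Mc}: a real $\Lambda$-Lipschitz function on a subset of a
pseudometric space extends to the whole space with the same constant.

A \emph{tuple} is a sequence $X$ of $r$ measurable sets, repetitions allowed. Let
$D(X)$ be the set of points of $M$ not covered exactly once by its members. We
call $X$ a \emph{$\delta$-tuple} if $\lambda(D(X))\le\delta$. Put
$\dev A=\lambda(A)-1/r$.

\subsection*{Parameters}

The construction depends on integers $I\ge J\ge1$, which will be chosen at the
end. For $0\le i\le I$ and $0\le j\le J$ let
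$$
Q_{i,j}=\sum_{t=0}^{j}\binom it,\qquad Q=Q_{I,J},\qquad
b_j=\frac{K^{j-J}}{4r^2},\qquad \eta=\frac{b_0}{100},
$$
where $K=1$ for $r=3$ and $K=10r$ for $r>3$. Let $m=rk+1$ be the least integer of
this form with $m\ge1/\eta$ and $2Qm\,e^{-2\eta^2m}<1/2$. Then
$m=O(\eta^{-2}\ln(Q/\eta))$. Further, put
\begin{gather*}
R=\frac1{4mQ^r},\qquad \alpha=\frac R{2r(I+1)},\qquad \alpha_i=(i+1)\alpha,\qquad
T=100m^2\lceil\log_2Q\rceil,\\
h_i=3\cdot2^i-2,\qquad G=3\cdot2^I,\qquad \gamma_i=(640\,Qm^2T)^{-i},\qquad
\xi_i=\frac{3^{i-I}\alpha\gamma_I}{4Q},\\
\delta_0=\alpha,\qquad
\delta_{i+1}=\frac{\xi_0\,\delta_i}{64\,rGQ^r(2r)^{T}} .
\end{gather*}
Here $Q_{i,j}$ will be a number of queries, $\gamma_i$ a gap between values, and
$\delta_i$ the scale at which this gap is maintained. Note that
$\delta_i,\xi_i\le\alpha$, that $\alpha_i\le R/(2r)\le\eta$, and that
\begin{equation}\label{e:size}
\ln\frac{G}{\gamma_I\delta_I}=O\bigl(IT+I^2\ln(Qm)\bigr).
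\end{equation}

\subsection*{Exact separation and samples}

For a family $P$ of at most $Q$ sets, its \emph{error sets} are the sets
$x\triangle y$ with $x,y\in P$ and the sets $D(X)$ with $X\in P^r$. There are at
most $2Q^r$ of them. The next lemma makes all approximate relations in $P$ exact,
at only a polynomial cost.

\begin{lemma}\label{l:sep}
For any $\theta>0$ there is a set $Z$ with $\lambda(Z)\le2Q^r\theta$ such that
every error set $Y$ has $\lambda(Y\setminus Z)=0$ or
$\lambda(Y\setminus Z)>\theta$.
\end{lemma}

\begin{proof}
Start with $Z=\emptyset$. While some error set has
$0<\lambda(Y\setminus Z)\le\theta$, add it to $Z$. Each error set is added at
most once and increases $\lambda(Z)$ by at most $\theta$.
\end{proof}

\begin{definition}
A sequence $\Omega=(\omega_1,\dots,\omega_m)$ of points of $M$ is a \emph{good
sample} for $P$ if
\begin{itemize}
\item for all $x\in P$ and $t\le m$, the number of points
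$\omega_1,\dots,\omega_t$ in $x$ differs from $t\lambda(x)$ by at most $\eta m$;
\item no $\omega_t$ lies in an error set of measure at most $R$.
\end{itemize}
\end{definition}

A good sample exists. Indeed, for independent points with law $\lambda$ the first
condition fails with probability less than $1/2$ by Hoeffding's inequality, and
the second with probability at most $2Q^rmR=1/2$.

A \emph{count} is an integer-valued function $c$ on a family of sets. We call $x$
\emph{positive} for $c$ if $c(x)\ge k+1$, and \emph{negative} otherwise. A count
is \emph{balanced} on a tuple if its sum over the members is $m$ or $m+1$. Since
$r\ge3$, we have $rk<m<m+1<r(k+1)$. Hence \emph{a tuple on which the count is
balanced has members of both signs}.

The basic example is $c_\Omega(x)=\#\{t:\omega_t\in x\}$ for a good sample; the
corresponding sign is denoted by $\sigma_\Omega(x)=\pm1$. Sets of $P$ at distance
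at most $R$ contain the same sample points. In an $R$-tuple from $P$ each sample
point lies in exactly one member, so $c_\Omega$ has sum $m$ on it.

We shall also need to break ties between counts. If $\omega_1\in x$, let
$\ell(x)$ be the length of the longest initial segment of $\Omega$ inside $x$.
Otherwise let $\ell(x)$ be minus the length of the longest initial segment
outside $x$. Let $c\colon P\to[-m,2m]$ be a count with sum $m$ on every
$R$-tuple. Put $\kappa(x)=rc(x)-m$, and define the \emph{key} and the
\emph{threshold} of $x$ by
$$
\mu(x)=\kappa(x)+\frac{\ell(x)}{10rm},\qquad
\varphi(x)=-\frac{\kappa(x)}{r-1}-\frac{\max(\ell(x),0)+1/2}{10rm}.
$$
A tuple is \emph{proper} if each member contains a sample point.

\begin{lemma}\label{l:key}
\begin{itemize}
\item[(K1)] $\mu(x)$ has the sign of $x$, $\varphi(x)$ has the opposite sign, and
$|\varphi(x)|<|\mu(x)|$. No threshold equals a key.
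\item[(K2)] There are at most $8m^2$ keys, and the threshold is a non-increasing
function of the key.
\item[(K3)] The members of a proper $R$-tuple have distinct keys. For each member
$x$, some other member has key above $\varphi(x)$, and some other member has key
below $\varphi(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\kappa\equiv-1\pmod r$, and the second terms in $\mu$ and $\varphi$ are
at most $0.11/r$ in absolute value. Their numerators are an integer and a
half-integer, respectively. This gives (K1) and (K2).

In a proper $R$-tuple the member containing $\omega_1$ has $\ell>0$, and a member
whose first sample point is $\omega_{t+1}$, $t\ge1$, has $\ell=-t$. So the keys
are distinct. The mean of $\kappa$ over the members other than $x$ is
$-\kappa(x)/(r-1)$. If their values of $\kappa$ are not all equal, then the
largest exceeds the mean by more than $1$ and the smallest is below it by more
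than $1$, which suffices. If they are all equal, let $t=\max(\ell(x),0)<m$. The
member containing $\omega_{t+1}$ is not $x$ and has $\ell>-t-1/2$. The remaining
$r-2$ members have $\ell\le-t-1$.
\end{proof}

\subsection*{Regular lists}

A \emph{frame} $(P,\Omega,H)$ consists of a family $P$, a good sample $\Omega$
for it, and a number $H\ge1$. It summarizes the past: $P$ consists of the sets
queried earlier, and $[-H,H]$ contains the values used earlier.

A \emph{list} over the frame is a finite collection of entries $(A,g(A))$, with
$A\in\Sigma$ and $g(A)\in\mathbb R$, that includes $(p,\sigma_\Omega(p)H)$ for
all $p\in P$. We denote entries by their sets, although a set may occur in several
entries.

Let $\pi_H(v)=\sgn(v)\max(|v|-H,0)$; this map collapses $[-H,H]$ to a point. The
\emph{$H$-spread} of numbers $v_1,\dots,v_r$ is
$\max_a\pi_H(v_a)-\min_a\pi_H(v_a)$. It does not increase with $H$.

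A tuple $(A_1,\dots,A_r)$ with values $v_1,\dots,v_r$ is \emph{$i$-inherited} if
for each $a$ there is $p_a\in P$ with
$$
d(A_a,p_a)\le\alpha_i,\qquad \sigma_\Omega(p_a)\,v_a\ge H-\alpha_i .
$$
For a $\delta_i$-tuple the sets $p_a$ then form an $R$-tuple, so both signs occur
among them.

\begin{definition}
A list is \emph{$(i,j)$-regular} if its entries satisfy the following conditions.
\begin{itemize}
\item[(R1)] $|g(A)|\le H+h_i$.
\item[(R2)] If $d(A,B)\le\delta_i$, then $|g(A)-g(B)|\le\xi_i$.
\item[(R3)] If $|\dev A|\ge b_j+\alpha_i$, then $g(A)\dev A>0$.
\item[(R4)] Every $\delta_i$-tuple has $H$-spread at least $\gamma_i$ or is
$i$-inherited.
\end{itemize}
\end{definition}

All four conditions become weaker as $i$ or $j$ grows. For $P=\emptyset$,
condition (R4) implies that every partition formed by entries has envy at least
$\gamma_i$.

\section{Construction of trajectories}

In this section $i<I$, $j<J$, and $E$ is an $(i,j)$-regular list over
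$(P,\Omega,H)$ with at most $Q$ entries. The word ``tuple'' will mean a
$\delta_i$-tuple of entries of $E$. Let $\Omega'=(\omega_t')$ be a good sample
for $E$; keys and properness refer to $\Omega'$. Put
$$
H'=H+h_i+2,\qquad u=2\gamma_{i+1}.
$$
An entry $x$ is \emph{extreme} if $|\dev x|\ge b_{j+1}+\alpha_i$.

We want to move all values to $\pm H'$ in a small number of steps. Later the step
number will be determined by the distance from the entry. In a partition close to
a tuple, two parts will be at about the same step, while the others may be at any
earlier steps. This explains condition (T4) below.

\begin{lemma}\label{l:traj}
There are numbers $s_0(x)=g(x),s_1(x),\dots,s_T(x)$ for $x\in E$ with the
following properties. Here $S_t(x)$ is the closed segment between $s_{t-1}(x)$
and $s_t(x)$, and $W_t(x)=S_1(x)\cup\dots\cup S_t(x)$.
\begin{itemize}
\item[(T1)] $|s_t(x)|\le H'-1$ for $t<T$, and $s_T(x)=\sigma_{\Omega'}(x)H'$.
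\item[(T2)] For extreme $x$, the product $s_t(x)\dev x$ is non-decreasing in $t$.
\item[(T3)] If each member $x$ of a tuple is given a value in $S_1(x)$, then the
$H$-spread is at least $u$, or the tuple with these values is $i$-inherited.
\item[(T4)] Let $t\ge2$. If two members $x,y$ of a tuple are given values in
$S_t(x)$ and $S_t(y)$, and each other member $z$ a value in $W_t(z)$, then the
$H$-spread is at least $u$.
\end{itemize}
\end{lemma}

\subsection*{Cells and blocks}

Put $w=\gamma_i/(20Q)$. Cut the real line at the points
$\pm(H+\tau+a\gamma_i/3)$, $a=0,1,\dots$, where $\tau\in[\gamma_i/6,\gamma_i/3]$
is chosen so that all values $g(x)$ are at distance at least $w$ from the cuts.
This is possible because each entry excludes a set of $\tau$ of length at most
$2w$. We get a \emph{central cell} containing $[-H,H]$, and \emph{lower} and
\emph{upper} cells on its two sides. The \emph{body} of a cell is the closed
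interval left after removing length $w$ from each end.

Each entry belongs to the cell containing its initial value. From now on we
enlarge $W_t(x)$ by the body of this cell, which only strengthens (T4).

A tuple within one cell has $H$-spread less than $\gamma_i$, so by (R4) it is
$i$-inherited. It then has values of both signs, so the cell is the central one.

A \emph{block} consists of all entries of several consecutive non-empty cells. Its
\emph{hull} is the convex hull of their bodies. Initially each non-empty cell is
a block, and later adjacent blocks are merged. For $0<t<T$, every $s_t(x)$ will
lie outside the hull of a block containing $x$, at a distance from it that is a
multiple of $u$. A distance is \emph{fresh} if it exceeds all distances used
before for that block and its constituents; we always take the smallest fresh
distances. Each step introduces at most $8m^2$ of them, so all distances are at
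most $8m^2Tu=w/2$.

Consequently the sets $W_t$ of entries of different blocks are disjoint until the
merging of these blocks begins. Also, let $V$ consist of $\pm H'$, the endpoints
of the bodies of non-empty cells, and all $s_t(x)$ with $0<t<T$. Distinct points
of $V$ differ by at least $u$, and all have absolute value at least $H+u$. Apart
from $\pm H'$, they have absolute value at most $H'-1$.

Call step $t\ge2$ \emph{safe} for a tuple if for any two members $x,y$
\begin{equation}\label{e:safe}
S_t(x)\cap S_t(y)\cap\bigcap_zW_t(z)=\emptyset ,
\end{equation}
where $z$ runs over all members. Then two of these intervals are disjoint. Their
endpoints lie in $V$, so safety implies (T4).

Two entries $x,z$ are \emph{separated} at step $t$ if
$S_t(x)\cap W_t(z)=S_t(z)\cap W_t(x)=\emptyset$. A separated pair never
contributes to a violation of (\ref{e:safe}) as one of the two distinguished
members. More generally, the step is safe if all members but at most one belong
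to separated pairs. It is also safe if two members have disjoint sets $W_t$; in
particular, it is safe for tuples that meet two blocks not being merged with each
other.

A block equipped with a count is \emph{split} at time $t$ if, for all its
positive entries $x$ and negative entries $z$, the point $s_t(x)$ lies strictly
above $W_t(z)$ and the point $s_t(z)$ lies strictly below $W_t(x)$.

It is \emph{sorted} if there are strictly increasing functions $a^-,a^+$ of the
key, with values below and above the hull respectively, such that
$W_t(x)\subset[a^-(x),a^+(x)]$ for all its entries, the positive entries are at
$a^+(x)$, and the negative ones are at $a^-(x)$. A sorted block is split.

If a block is split and its count is balanced on the tuples within it, then a
step in which positive entries do not go down and negative entries do not go up
is safe for these tuples. In particular, such a block may wait.

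\subsection*{Two operations}

\begin{lemma}[change of count]\label{l:recount}
Let $c_0,\dots,c_q$ be counts on a block that are balanced on every tuple within
it, and suppose that consecutive counts differ on at most one member of each such
tuple. If the block is split for $c_0$ and keys are defined for $c_q$, then it
can be made sorted for $c_q$ in $q+1$ steps that are safe for these tuples. At
each step an entry goes up if it is positive for the new count, and down
otherwise.
\end{lemma}

\begin{proof}
At the $p$-th step, $p\le q$, choose a fresh distance. Put the entries positive
for $c_p$ at this distance above the hull, and the others at this distance below
it. The block is then split for $c_p$.

At most one member of a tuple changes its sign. Both signs occur before and after
the step, so both occur among the members that keep their signs. Each of these
members is separated from one of the opposite sign, and the step is safe. At the
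last step move all entries outwards to fresh positions $a^\pm$.
\end{proof}

\begin{lemma}[merging]\label{l:merge}
Let adjacent blocks $L$ (below) and $U$ (above) be sorted for the same count on
$E$. Suppose that no tuple within $L\cup U$ has both two positive members in $L$
and two negative members in $U$. Then $L\cup U$ can be made sorted in at most
$24m^2+1$ steps that are safe for all proper tuples within it.

A negative entry $z$ ever goes up only if $z\in U$ and $\mu(z)>\varphi(x)$ for
some positive $x\in L$. A positive entry $x$ ever goes down only if $x\in L$ and
$\mu(x)<\varphi(z)$ for some negative $z\in U$.
\end{lemma}

\begin{proof}
Let $a_L^\pm$ and $a_U^\pm$ be the positions of the two blocks, and choose fresh
positions $a^\pm$ for $L\cup U$. The ranges of these six functions are disjoint
and lie in the order
$$
a^-<a_L^-<a_L^+<a_U^-<a_U^+<a^+ .
$$
Call the positive entries of $L$ and the negative entries of $U$
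\emph{misplaced}. The motion has three stages.

\begin{enumerate}
\item In one step, the negative entries of $L$ go to $a^-$ and the positive
entries of $U$ go to $a^+$.
\item The positive $x\in L$ such that $\mu(x)<\varphi(z)$ for some negative
$z\in U$ go from $a_L^+$ to $a_L^-$. The negative $z\in U$ such that
$\mu(z)>\varphi(x)$ for some positive $x\in L$ go from $a_U^-$ to $a_U^+$. This
is done one key per step, in increasing order of $|\mu|$.
\item Each key has a \emph{return} step of priority $|\mu|$ and a \emph{jump}
step of priority $|\varphi|$. The steps are performed in decreasing order of
priority, with ties resolved in favour of larger $|\mu|$. At the return step, the
entries with this key that moved in stage~2 go back. At the jump step, the
misplaced entries with this key go to $a^+$ if positive and to $a^-$ if negative.
\end{enumerate}

By (K1), the return step of a key precedes its jump step. The resulting block is
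sorted, and the claims about the number and direction of moves are clear. It
remains to prove safety.

A negative entry $z$ never visits a point above $a_L^+(z)$ or $a_U^+(z)$,
according to its block, and the symmetric statement holds for positive entries.
Every tuple has members of both signs. So if a member is not misplaced, or has
jumped before step $t$, then its segment $S_t$ misses $W_t$ of a member of the
opposite sign. Hence a violation of (\ref{e:safe}) requires $x$ and $y$ to be
misplaced and not to have jumped before step $t$.

Suppose that $x,y$ have the same sign, say both are positive, with
$\mu(y)<\mu(x)$. Then $a_L^-(y)<a_L^-(x)$ and $a_L^+(y)<a_L^+(x)$. If $x$ goes
down in stage~2, then $y$ goes down earlier and returns later. By (K2), $x$ jumps
before $y$. Thus $S_t(y)$ lies strictly below $S_t(x)$.

Now let $x\in L$ be positive and $y\in U$ negative. Their segments can meet only
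when one of them jumps. The rules and (K1)--(K3) are symmetric, so assume that
$x$ jumps while $y$ rests at $v\in\{a_U^-(y),a_U^+(y)\}$. By the order of the
steps,
$$
v=a_U^+(y)\ \text{ if }\ \mu(y)>\varphi(x),\qquad
v=a_U^-(y)\ \text{ if }\ \mu(y)<\varphi(x).
$$
Suppose that $v\in W_t(z)$ for every member $z$. Then all members in $L$ are
positive and have jumped at step $t$ or earlier. There are two cases.

\emph{Case 1: $x$ is the only member in $L$.} If $\mu(y)>\varphi(x)$, take by
(K3) a member $z\in U$ with $\mu(z)<\varphi(x)$. It is negative, so
$\max W_t(z)\le a_U^+(z)<v$. If $\mu(y)<\varphi(x)$, take a member $z\in U$ with
$\mu(z)>\varphi(x)$. Either $z$ is positive, or
$|\varphi(z)|<|\mu(z)|<|\varphi(x)|$ and it has not jumped. So
$\min W_t(z)\ge a_U^-(z)>v$. Both conclusions contradict $v\in W_t(z)$.

\emph{Case 2: there are at least two members in $L$.} By the hypothesis, $y$ is
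the only negative member. Then (K3) gives $\mu(y)<\varphi(x)$, so $v=a_U^-(y)$. A
positive member of $U$ never visits this point, so all members except $y$ lie in
$L$. By (K3), one of them, $z$, has $\mu(z)<\varphi(y)$. Hence
$|\varphi(z)|<|\varphi(y)|$, and $y$ jumps before $z$. But $z$ has jumped by step
$t$ and $y$ has not, a contradiction.
\end{proof}

\subsection*{Proof of Lemma~\ref{l:traj}}

For $r=3$ the hypothesis of Lemma~\ref{l:merge} is vacuous. For $r>3$ we secure
it by giving extra weight to one sample point. Let $B=0$ if $r=3$, and
$B=\lceil4rb_jm\rceil\le m$ otherwise. Put $c=c_{\Omega'}$ and
$$
c^\pm(x)=c(x)\pm\sum_{t=1}^B\bigl(\mathbf 1_x(\omega_1')-\mathbf 1_x(\omega_t')\bigr).
$$
Both counts have sum $m$ on every $R$-tuple from $E$.

Let $r>3$ and $\omega_1'\notin x$. If $g(x)<0$, then $\dev x<b_j+\eta$ by (R3),
and
$$
c^+(x)\le(m-B)\lambda(x)+2\eta m\le m/r-B/r+(b_j+3\eta)m<m/r .
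$$
If $g(x)>0$, then $\lambda(x)>1/r-b_j-\eta\ge1/(2r)$, and
$$
c^-(x)\ge(m+B)\lambda(x)-2\eta m\ge m/r+B/(2r)-(b_j+3\eta)m>m/r .
$$
Only one member of a tuple contains $\omega_1'$. Therefore Lemma~\ref{l:merge}
applies with $c^+$ whenever $L$ consists of lower cells, and with $c^-$ whenever
$U$ consists of upper cells.

We pass between $c$ and $c^\pm$ by alternately adding and subtracting one
indicator. This gives sequences of counts as in Lemma~\ref{l:recount}.

On the central cell we need one more count, $c^0$. If an entry $x$ of this cell is
within $\alpha_i$ of some $p\in P$, put $c^0(x)=c_\Omega(p)$; all such $p$
contain the same points of $\Omega$. Otherwise put $c^0(x)=c(x)$. To pass from
$c^0$ to $c$, for $t=1,\dots,m$ first add $\mathbf 1_x(\omega_t')$ and then
subtract $\mathbf 1_p(\omega_t)$, leaving entries of the second kind unchanged.
Tuples within the central cell are $i$-inherited, so this sequence also satisfies
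the hypothesis of Lemma~\ref{l:recount}.

The trajectories are as follows; operations on absent blocks are skipped.
\begin{enumerate}
\item At step $1$, the lower cells become sorted for $c^+$ and the upper cells
for $c^-$. The entries of the central cell go to distance $u$ above or below its
body, according to their signs for $c^0$. This cell is now split.
\item Change the count of the central cell from $c^0$ through $c$ to $c^+$.
\item Merge the lower cells and the central cell into one block. Merge adjacent
blocks in pairs, with all pairs treated simultaneously, so that
$\lceil\log_2Q\rceil$ rounds suffice. Here $L$ always consists of lower cells.
\item Change the count of this block from $c^+$ through $c$ to $c^-$. Merge it
and the upper cells in the same way. Here $U$ always consists of upper cells.
\item Change the count to $c$, wait until time $T-1$, and move each entry to
$\sigma_{\Omega'}(x)H'$.
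\end{enumerate}
Apart from the final wait, this takes at most
$2\lceil\log_2Q\rceil(24m^2+1)+10m+5\le T$ steps.

Property (T1) holds by construction. For (T3), a tuple meeting two cells has
$H$-spread at least $u$. A tuple within the central cell is $i$-inherited and
remains so, because step $1$ moves each member in the direction of
$\sigma_\Omega(p)$.

Next we prove (T2). Since both samples are good, every count used above differs
from $m\lambda(x)$ by at most $em$, where $e=B/m+6\eta$. We have $e=0.06\,b_j$
for $r=3$ and $e\le5rb_j$ for $r>3$. In both cases
\begin{equation}\label{e:b}
b_{j+1}>(b_j+3e+3\eta)/2 .
\end{equation}
In particular, for each of these counts the sign of an extreme entry is that of
its deviation. So such an entry could move the wrong way only in
Lemma~\ref{l:merge}.

Suppose that an extreme entry $z$ with $\dev z<0$ goes up. Then $z\in U$ and
$\mu(z)>\varphi(x)$ for a positive $x\in L$, whence $\kappa(z)>-\kappa(x)/2-1$.
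By (R3) we have $g(x)<g(z)<0$, and so $\dev x<b_j+\eta$. Dividing by $rm$, we
obtain
$$
-b_{j+1}+e>-(b_j+\eta+e)/2-\eta ,
$$
contrary to (\ref{e:b}). The case $\dev z>0$ is symmetric.

Lemmas~\ref{l:recount} and~\ref{l:merge} give (T4) for proper tuples. A tuple
that is not proper has a member $z$ with $\lambda(z)\le\eta$, and hence a member
$x$ with $\dev x\ge(1/r-2\eta)/(r-1)$. Both are extreme. By (R3) and (T2), the
trajectory of $z$ is negative and non-increasing, and that of $x$ is positive and
non-decreasing. If they belong to different cells, then $W_t(z)$ and $W_t(x)$ are
disjoint and every step is safe. Otherwise both belong to the central cell, and
$W_t(z)\cap W_t(x)$ is its body. It is then enough to show that at a step $t\ge2$
at most one member of the tuple crosses this body, since no entry rests there.

Only entries of the block containing the central cell, or of a block being merged
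with it, can cross. If some member lies outside these blocks, the step is safe
anyway. During a change of count, at most one member changes its sign. During a
merging, crossings occur only in stages~2 and~3, where all moving entries have
the same key. Two members of a tuple with the same key both contain no sample
point, so they are extreme and negative. Their trajectories lie below the central
body from step $1$ on, and they do not cross it. This proves (T4) for all tuples.
\qed

\section{Construction of the functional}

\begin{lemma}\label{l:rule}
Let $i\le I$ and $j\le J$, and let $(P,\Omega,H)$ be a frame with
$|P|+Q_{i,j}\le Q$ and $H+h_i\le G$. There is a rule that receives up to
$Q_{i,j}$ measurable sets one at a time and assigns a value to each on arrival,
so that these entries together with those of the frame always form an
$(i,j)$-regular list.
\end{lemma}

\begin{proof}
We use induction on $i$.

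\emph{Induction base.} If $i=0$ or $j=0$, there is only one set $A$. If
$d(A,p)\le\alpha$ for some $p\in P$, put $g(A)=\sigma_\Omega(p)H$. Otherwise put
$g(A)=H+1$ if $\dev A\ge0$, and $g(A)=-H-1$ if $\dev A<0$.

The list is $(0,0)$-regular. Conditions (R1)--(R3) follow because $\Omega$ is
good. A tuple whose members are all within $\alpha$ of $P$ is $0$-inherited. Any
other $\delta_0$-tuple contains $A$, with $|g(A)|=H+1$, and also an entry of the
frame. Its $H$-spread is $1=\gamma_0$.

\emph{Induction step.} We construct the rule for $(i+1,j+1)$, using
$Q_{i+1,j+1}=Q_{i,j}+Q_{i,j+1}$. The first $Q_{i,j}$ sets are treated by the rule
for $(i,j)$. Let $E$ be the resulting list, and take $\Omega'$, $H'$ and the
trajectories from Section~4.

Apply Lemma~\ref{l:sep} to $E$ with $\theta=\delta_i/(8rQ^r)$, so that
$\lambda(Z)\le\delta_i/(4r)$. Put $d'(A,B)=\lambda((A\triangle B)\setminus Z)$.
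Choose one representative in each class of entries at $d'$-distance zero.
Distinct representatives are at $d'$-distance more than $\theta$.

Let $\mathcal N$ consist of the sets $A$ within $d'$-distance $\theta/(2r)$ of a
representative. This representative is unique. Denote it by $x(A)$ and put
$\rho(A)=d'(A,x(A))$. All sets of $E$ lie in $\mathcal N$ and have $\rho=0$. Also
\begin{equation}\label{e:near}
d(A,x(A))\le\delta_i/(2r)\qquad\text{for } A\in\mathcal N .
\end{equation}

Put $\rho_t=(2r)^{t-T}\theta/(8r)$ for $1\le t\le T$. For a representative $x$,
let $f_x$ be the continuous function on $[0,\infty)$ that passes linearly from
$s_{t-1}(x)$ to $s_t(x)$ on $[\rho_t,2\rho_t]$ for each $t$, and is constant on
each of the remaining intervals. Define
$$
\Phi(A)=f_{x(A)}(\rho(A)),\qquad A\in\mathcal N .
$$
The slope of $f_x$ is at most $2G/\rho_1=\xi_0/\delta_{i+1}$ in absolute value.
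If $\rho(A)\ge\theta/(4r)$, then $\Phi(A)=\sigma_{\Omega'}(x(A))H'$.

Each of the remaining $Q_{i,j+1}$ sets is treated as follows. If it lies in
$\mathcal N$, it gets the value $\Phi(A)$. Otherwise it is passed to the rule for
$(i,j+1)$ over the new frame $(E,\Omega',H')$. This is allowed, since
$H'+h_i=H+h_{i+1}$. We call the list of this last rule the \emph{auxiliary} list.
In it the sets of $E$ have the values $\pm H'$, whereas in our list they keep
their original values.

By (R2) for $E$, every entry of our list that lies in $\mathcal N$ satisfies
\begin{equation}\label{e:phi}
|g(A)-\Phi(A)|\le\xi_i .
\end{equation}
We now verify that our list is $(i+1,j+1)$-regular. Condition (R1) is clear.

\emph{Condition (R2).} Let $d(A,B)\le\delta_{i+1}$. If both sets lie in
$\mathcal N$, they have the same representative, and
$|g(A)-g(B)|\le\xi_0+2\xi_i\le\xi_{i+1}$. If neither does, use the auxiliary
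list. If $B\in\mathcal N$ and $A\notin\mathcal N$, then $\rho(B)\ge\theta/(4r)$.
So $g(B)$ is the value of $x(B)$ in the auxiliary list. By (\ref{e:near}),
$d(A,x(B))\le\delta_i$, and (R2) for the auxiliary list applies.

\emph{Condition (R3).} Only new entries $A\in\mathcal N$ need attention. If
$|\dev A|\ge b_{j+1}+\alpha_{i+1}$, then by (\ref{e:near}) the entry $x(A)$ is
extreme, with deviation of the same sign. Now use (R3) for $E$ and (T2).

\emph{Condition (R4), all members in $\mathcal N$.} Let $(A_1,\dots,A_r)$ be a
$\delta_{i+1}$-tuple, and let $X$ be the tuple of representatives. Then
$\lambda(D(X)\setminus Z)\le\theta/2+\delta_{i+1}\le\theta$, so this measure is
zero. In particular $X$ is a $\delta_i$-tuple.

Number the members so that $\rho(A_1)\ge\rho(A_2)\ge\dots\ge\rho(A_r)$. Consider a
point covered exactly once by each of the two tuples. If it lies in
$A_1\triangle x(A_1)$, then it also lies in $A_a\triangle x(A_a)$ for some $a>1$.
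Hence
$$
\rho(A_1)\le(r-1)\rho(A_2)+\delta_{i+1}.
$$
If $\rho(A_1)<\rho_2$, then $\Phi(A_a)\in S_1(x(A_a))$ for all $a$, and (T3)
applies. Otherwise let $t\ge2$ be the largest index with $\rho_t\le\rho(A_1)$.
Since $\delta_{i+1}\le\rho_1/r$, we get $\rho(A_2)\ge\rho_t/r=2\rho_{t-1}$. So
$\Phi(A_a)\in S_t(x(A_a))$ for $a=1,2$, and $\Phi(A_a)\in W_t(x(A_a))$ for all
$a$. Thus (T4) applies.

In both cases the values $\Phi(A_a)$ have $H$-spread at least $2\gamma_{i+1}$, or
$X$ with these values is $i$-inherited. We have $2\xi_i\le\gamma_{i+1}$ and
$\xi_i,\delta_i\le\alpha$. So by (\ref{e:near}) and (\ref{e:phi}) our tuple has
$H$-spread at least $\gamma_{i+1}$ or is $(i+1)$-inherited.

\emph{Condition (R4), some member $A$ outside $\mathcal N$.} Replace the members
lying in $\mathcal N$ by their representatives. By (\ref{e:near}) we obtain a
$\delta_i$-tuple of the auxiliary list. The replaced values lie in $[-H',H']$
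both before and after, so the $H'$-spread is unchanged. If it is at least
$\gamma_i$, then so is the $H$-spread of our tuple.

Otherwise the new tuple is $i$-inherited from $(E,\Omega',H')$. Then
$|g(A)|\ge H'-\alpha_i$; by symmetry assume $g(A)>0$. Some member of the new
tuple has a negative value. Let $A'$ be the corresponding member of our tuple. If
$A'\notin\mathcal N$, then $g(A')<0$. If $A'\in\mathcal N$, then
$\sigma_{\Omega'}(x(A'))=-1$, and $g(A')\le H'-1$ by (T1), or by (R1) if $A'$ is
an entry of $E$. Since $H'-1\ge H$, the $H$-spread is at least
$1-\alpha_i\ge\gamma_{i+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Suppose that $I$ and $J$ satisfy
\begin{equation}\label{e:budget}
Q\ge(N+r+1)\bigl(4+\log_2(1/\delta_I)\bigr).
\end{equation}
We run the rule for $(I,J)$ over a frame with $P=\emptyset$ and $H=1$. Put
$\Lambda=2G/\delta_I$. By (R1) and (R2), its values satisfy
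\begin{equation}\label{e:almost}
|g(A)-g(B)|\le\Lambda d(A,B)+\xi_I .
\end{equation}

\emph{The replies.} We build a $\Lambda$-Lipschitz function $f$ on a growing
family of \emph{recorded} sets. To record $A$, pass it to the rule, and let
$f(A)$ be the point nearest to $g(A)$ in
$$
\bigcap_B\,[\,f(B)-\Lambda d(A,B),\ f(B)+\Lambda d(A,B)\,],
$$
where $B$ runs over the sets recorded earlier. This interval is non-empty by
McShane's theorem. By (\ref{e:almost}) and induction, $|f-g|\le t\xi_I$ on the
$t$-th recorded set.

Record $\emptyset$ first. The values reported to the algorithm are those of
$\tilde f=(f-f(\emptyset))/(4\Lambda)$. For an evaluation query, record the set.

For a cut query with value $v$, record the two ends of the family. Then bisect it
by measure $\lceil\log_2(1/\delta_I)\rceil$ times, recording the midpoints. This
gives sets $B\subset B'$ of the family with $d(B,B')\le\delta_I$ and with $v$
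between $\tilde f(B)$ and $\tilde f(B')$. Take any $\Lambda$-Lipschitz extension
of $f$. By continuity, some set $A$ of the family between $B$ and $B'$ has
$\tilde f(A)=v$ for this extension. Return $A$, pass it to the rule, and record
it with this value of $f$. The bound $|f-g|\le t\xi_I$ persists, because $f(A)$
lies between $f(B)$ and $f(B')$, while $g(A)$ is within $\xi_I$ of both $g(B)$
and $g(B')$.

Finally, record the $r$ parts of the output. By (\ref{e:budget}), at most $Q$
sets are recorded in all. No tuple is inherited from the empty frame, so by (R4)
the values of $g$ on two of the parts differ by at least $\gamma_I$. The values
of $f$ on them differ by at least $\gamma_I-2Q\xi_I\ge\gamma_I/2$.

\emph{The functional.} Choose a set $M^+$ containing half of the measure of each
atom of the finite algebra generated by the recorded sets, and put
$M^-=M\setminus M^+$. Intersection with $M^+$ halves all distances between
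recorded sets. So $\chi(A\cap M^+)=2\tilde f(A)$, for recorded $A$, defines a
$1$-Lipschitz function. Extend it to all measurable subsets of $M^+$, and put
$$
\psi(A)=\tfrac12\bigl(\chi(A\cap M^+)+\lambda(A\cap M^+)-\lambda(A\cap M^-)\bigr).
$$
This functional is Lipschitz, has the Hahn decomposition $M^+\sqcup M^-$, and
equals $\tilde f$ on the recorded sets. Hence all replies are valid for $\psi$,
and the envy of the output is at least
$\gamma_I/(8\Lambda)=\gamma_I\delta_I/(16G)$.

\emph{The choice of $I$ and $J$.} For $r=3$ take $I=J=s$. Then $Q=2^s$, $\eta$ is
a constant, $m=O(s)$ and $T=O(s^3)$. The quantity (\ref{e:size}) is $O(s^4)$, and
(\ref{e:budget}) holds for some $s=O(\ln N)$.

For $r>3$ take $J=s$ and $I=s2^s$. Then
$$
2^{s^2}=(I/J)^J\le Q\le(I+1)^J=2^{O(s^2)},
$$
while $1/\eta$, $m$ and $T$ are $2^{O(s)}$. The quantity (\ref{e:size}) is
$2^{O(s)}$, and (\ref{e:budget}) holds for some $s=O(\sqrt{\ln N})$. This gives
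both bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:items}]
Identify the items with disjoint sets of measure $1/n$, and value a bundle by
$\psi$ of its union. An allocation that is envy-free up to $\sqrt n$ items then
has envy at most $n^{-1/2}$. If the number $N$ of evaluations is below the stated
bound, Theorem~\ref{t:main} gives a valuation on which the algorithm fails.

This failure depends only on the values of the empty bundle, the queried bundles,
and the output bundles with at most $\sqrt n$ items removed. There are at most
$1+N+r(n+1)^{\sqrt n}$ such bundles, and each occurs in at most $r(r-1)^n$ of the
$r^n$ allocations. For large $n$, some allocation uses none of them. Redefine the
values of its bundles to be zero. It becomes envy-free, and the algorithm still
fails.
\end{proof}

\section{Conclusion}

For Lipschitz criteria and arbitrary measurable parts, a deterministic algorithm
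with exponentially decreasing envy exists for two participants and for no larger
number. The existence of equal partitions, and even the existence of a Hahn
decomposition, does not make the convergence rate of \cite{BP} attainable without
additivity.

Our functionals are not monotone, and their Hahn decompositions are hidden. The
theorem therefore says nothing about monotone criteria, or about algorithms that
are given the decomposition. It also does not cover a stronger cut query that
must return the first set of the required value.

Two quantitative questions remain. The first is to close the gap between
Theorem~\ref{t:main} and the polynomial bound of Lemma~\ref{l:upper}(b). The
second is whether a randomized algorithm can make both the number of queries and
the number of cuts polynomial in $\log(1/\varepsilon)$.

\end{document}
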